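# A Polynomial Lower Bound for Stochastic L-BFGS with Hard Thresholding on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding is a standard way to fit sparse models, and curvature information is often added to speed it up. Gao and Huang combined it with stochastic L-BFGS and stated a linear rate up to an additive constant. We show that their method can need polynomially many steps in the dimension $d$ to reach the statistical error, even for least squares with an i.i.d. Gaussian design.

Suppose the method starts at zero, has bounded memory and epoch length, and stores its first curvature pair after one step. Let the sparsity level $s$ and the inverse noise level be $d^{o(1)}$, and let the batch sizes be large constant multiples of $s\log d$. With $\Theta(s\log d)$ samples, exact Hessian-vector products and any step size at most $1$, the first support survives for $d^{1-o(1)}$ steps with high probability. With $d^{2/5}$ samples, subsampled Hessians and any step size at most $3/4$, it survives for $d^{4/5-o(1)}$ steps. For suitable signals this support is wrong, whereas the first-order method reaches the statistical error in logarithmically many steps. We also give a quadratic on which the additive constant is permanent, and we show that truncating the curvature pairs restores fast convergence on Gaussian designs.

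## 1 Introduction

Sparse models explain a response with a few of many available features. Imposing sparsity directly gives the problem

$$\min_w\ \mathcal F(w)=\frac1n\sum_{i=1}^n f_i(w)\qquad \text{s.t. } \|w\|_0\le s. \tag{1}$$

The basic instance is sparse linear regression, where $f_i(w)=\frac12(y_i-x_i^Tw)^2$. Under restricted convexity and smoothness conditions, iterative hard thresholding [Blumensath and Davies, 2009; Jain *et al.*, 2014] and its variance-reduced version [Li *et al.*, 2016] converge linearly down to the statistical error.

Several methods add second-order information [Yuan and Liu, 2014; Meng and Zhao, 2020; Zhou *et al.*, 2021]. Gao and Huang [2018] take the stochastic L-BFGS step of [Moritz *et al.*, 2016] and then threshold it. Their bound consists of a geometric term, a statistical term, and a term proportional to $G^2$, where $G$ bounds the gradient norms. The first-order bounds have no such third term. It is natural to ask whether a better analysis would remove it, at least on well-behaved data.

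Existing negative results do not answer this question. A Newton step followed by a Euclidean projection can fail to descend [Bertsekas, 1982], but this says little about typical L-BFGS runs. The lower bounds of [Liu and Barber, 2018; Axiotis and Sviridenko, 2022] and the conditional hardness result of [Lin *et al.*, 2026] are driven by the restricted condition number. The example of [Kelner *et al.*, 2022] uses adversarial rows. Closest to our mechanism, Zhou and Lin [2026] observe that a missing coordinate cannot enter the support when its update is smaller than the active coordinates. They assume such an entry barrier, or construct it in two dimensions, for gradient steps of decaying size.

In this paper we prove that L-BFGS creates the barrier itself, with a constant step size, on the i.i.d. Gaussian design. With Hessian batches of size $b'$, its updates outside the support have size $O(b'/d)$. This alone does not give a lower bound. Inside the support the method can take large, nonlinear steps, and any active coordinate that lands near zero can be replaced. We show that such landings are rare at every step, however late, because the dynamics on a fixed support commute with rotations. Rotation invariance has been used before to prove sample lower bounds [Ng, 2004; Warmuth *et al.*, 2024]. Here it gives an iteration lower bound for a method that is not rotation invariant.

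Theorem 1 is the main result. It assumes a zero start, positive noise, batches of size at least a constant times $s\log d$, a step size at most $1$ (or $3/4$ for subsampled Hessians), and a short initial phase of plain gradient steps. To our knowledge, it is the first iteration lower bound for quasi-Newton hard thresholding on Gaussian designs. Theorem 2 shows that an error of order $G^2$ can last forever on a worst-case quadratic. Theorem 3 shows that, on Gaussian designs, a small change to the curvature pairs removes the obstruction.

**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm. The vector $w_J$ is $w$ with its entries outside $J$ set to zero, and $\mathbb R^J$ is the space of vectors supported in $J$. The operator $\mathcal H(w,s)$ keeps the $s$ entries of largest magnitude. The design $X\in\mathbb R^{n\times d}$ has rows $x_i^T$ and columns $X_j$. For a batch $B$, put $f_B=|B|^{-1}\sum_{i\in B}f_i$ and $A_B=\nabla^2f_B$, and let $A=\nabla^2\mathcal F$. The positive constants $C,c$ depend only on the memory size $M$ and may change from line to line. A term $O(x)$ has norm at most $Cx$.

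## 2 Stochastic L-BFGS with Hard Thresholding

Algorithm 1 states the method for quadratic losses.

**Algorithm 1** Stochastic L-BFGS with hard thresholding.

```
Input: sparsity s, step size η, memory M, epoch length m, batch sizes b, b'
Set the snapshot w̃ = 0 and start with an empty memory
for each epoch do
    Set u = w̃ and compute ∇F(w̃)
    repeat m times
        Draw a batch B of size b and set v = A_B (u − w̃) + ∇F(w̃)
        Set w̄ = u − η H v, where H = I if the memory is empty
        Set u = ℋ(w̄, s) and record u as the next iterate
        if a curvature update is scheduled then
            Form a linear combination a of the iterates so far
            Draw a batch B' of size b' and set h = A_B' a
            If aᵀh > 0, store (a, h), keeping the newest M pairs
    Choose the next w̃ among the starting point and iterates of this epoch
```

We number the iterates $w^{(1)},w^{(2)},\dots$ consecutively across epochs. The batches are independent uniform subsets. The update schedule, the coefficients defining $a$, and the snapshot indices are independent of the data and the batches, and are otherwise arbitrary. Gao and Huang update every $L$ steps and take $a$ to be the difference of two successive averages of $L$ iterates. The case $m=1$, $b'=n$, with the new iterate as snapshot, is deterministic L-BFGS with hard thresholding.

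**Two-Loop Recursion** The product $Hv$ is computed by the standard recursion [Nocedal and Wright, 2006], which is the implementation that Gao and Huang specify. Let $(a_i,h_i)_{i=1}^k$, $k\le M$, be the stored pairs, oldest first. Rescaling a pair does not change $H$, so we take $\|a_i\|=1$. The recursion returns

$$Hv=\gamma q+\sum_i\beta_ia_i,\qquad q=v-\sum_i\alpha_ih_i,\qquad \gamma=\frac{a_k^Th_k}{\|h_k\|^2}. \tag{2}$$

Its two loops solve the triangular systems

$$\sum_{l\ge i}\alpha_l\,a_i^Th_l=a_i^Tv,\qquad \gamma h_i^Tq+\sum_{l\le i}\beta_l\,h_i^Ta_l=\alpha_i\,a_i^Th_i. \tag{3}$$

**Restricted Runs** For a set $J$ of size $s$, replace $\mathcal H(\bar w,s)$ by $\bar w_J$ throughout Algorithm 1, keeping the same random choices. We call the result the *restricted run* on $J$ and write $z^{(t)}[J]$ for its iterates. We will show that the true run coincides for a long time with the restricted run on

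$$S=\operatorname{supp}(w^{(1)}).$$

In linear regression, $S$ indexes the $s$ largest entries in magnitude of $g=X^Ty/\|y\|$.

## 3 Lower Bound Analysis

We use three assumptions. In them, $C_0$ is sufficiently large and $c_0$ is sufficiently small, depending only on $M$.

**Assumption 1.** *(Gaussian Model) The losses are those of linear regression, with $y=Xw^*+\sigma\xi$. The entries of $X$ and $\xi$ are independent $N(0,1)$. The signal is fixed, with $\|w^*\|_0\le s$, $0<\sigma\le\frac12$ and $\|w^*\|^2+\sigma^2=1$. Moreover,*

$$C_0(1+\eta m)^2s\log d\le b,\,b'\le n\le\sqrt d.$$

The normalization costs nothing, since scaling $y$ scales all iterates by the same factor.

**Assumption 2.** *(Start-Up) The first epoch does not return its starting point. The memory is nonempty after the first $W$ steps, where either $W=1$ or $\eta W\le c_0\sqrt{b/(sn)}$.*

The pseudocode of Gao and Huang calls for a curvature update directly after the first step, although its averages are not yet defined. The only available direction is then $w^{(1)}$, and using it gives $W=1$. The second alternative allows a longer wait when the step is small. Their uniform snapshot rule satisfies the first requirement with probability $1-1/m$.

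**Assumption 3.** *(Step Size and Horizon) We have $1\le T\le c_0d/b'$, and one of the following holds:*

- *(a) $b'=n$ and $0<\eta\le1$;*
- *(b) $b'<n$, $0<\eta\le\frac34$ and $T\le c_0(n/b')^2$.*

These assumptions hold throughout the section. Put $\delta=\sqrt{s\log d/\min(b,b')}$ and $\nu=b'/n$. Gaussian conditioning gives

$$y\sim N(0,I),\qquad g\mid y\sim N\big(\|y\|w^*,\ I-w^*w^{*T}\big). \tag{4}$$

The main theorem rests on five lemmas. The first collects standard concentration bounds.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-C/d$ on which the following hold for the batches of the first $T$ steps.*

- *(E1) If $K$ is $\{1,\dots,n\}$, a batch, or an intersection of two batches, then every principal submatrix of $\sum_{i\in K}x_ix_i^T-|K|I$ of order at most $2s$ has norm at most $C(\sqrt{|K|s\log d}+s\log d)$.*
- *(E2) $\|XX^T/d-I\|\le C\sqrt{n/d}$.*
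- *(E3) $|B\cap B'|\le(\nu+C\delta)|B|$ for each Hessian batch $B'$ and each separately drawn batch $B$.*
- *(E4) $\frac12\sqrt{|B|}\le\|y_B\|\le2\sqrt{|B|}$ for each batch and for the full sample. Also $\|\nabla\mathcal F(w^*)\|_\infty\le C\sigma\sqrt{\log d/n}$.*
- *(E5) $|g_j|\ge\sqrt{\log d}$ for all $j\in S$.*

*Proof.* A $k\times l$ standard Gaussian matrix $Z$ satisfies $\|Z^TZ-kI\|\le C(\sqrt{k(l+x)}+l+x)$ with probability at least $1-2e^{-x}$ [Vershynin, 2018, Theorem 4.6.1]. A union bound over $O(d^2)$ row sets and at most $d^{2s}$ column sets gives (E1). Taking $Z=X^T$ gives (E2). Hoeffding's inequality for sampling without replacement gives (E3), and Gaussian and chi-square tails give (E4).

By Eq. (4), at least $d-s$ entries of $g$ are independent standard normals. The expected number of these with magnitude above $\sqrt{\log d}$ is at least $c\sqrt{d/\log d}\ge2s$. A Chernoff bound gives (E5). □

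In particular, $A$ and every $A_B$ equal $I+O(\delta)$ on any $2s$ coordinates. The next lemma bounds the updates outside the support.

**Lemma 2.** *On $\mathcal E$, consider one of the first $T$ steps with nonempty memory. Suppose that $u$, $\tilde w$ and all stored $a_i$ lie in $\mathbb R^S$, and that $\|u\|,\|\tilde w\|\le5$. Then*

$$\gamma=\Big(1+O\big(\sqrt{n/d}\big)\Big)\frac{b'}d,\qquad \|v_S\|+\|\alpha\|+\|q_S\|\le C,\qquad \max_{j\notin S}|(Hv)_j|\le \frac{Cb'}d.$$

*Proof.* Let $B_i$ be the batch of pair $i$, and put $\psi_i=(Xa_i)_{B_i}$. Then $h_i=X^T\psi_i/b'$ and $a_i^Th_i=\|\psi_i\|^2/b'$. Hence $\gamma=b'\|\psi_k\|^2/\|X^T\psi_k\|^2$, and (E2) gives the first claim.

Fix $j\notin S$ and let $J=S\cup\{j\}$. By (E1) and (E4), $\|v_J\|\le C$ and $\|(h_i)_J\|\le C$. The first system in Eq. (3) has bounded entries and diagonal entries at least $\frac12$. Therefore $\|\alpha\|\le C$ and $\|q_J\|\le C$. Finally, Eq. (2) gives $(Hv)_j=\gamma q_j$. □

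Although $H$ is positive definite, the restriction $-(Hv)_S$ need not be a descent direction. We show that any ascent is small enough to keep the restricted run stable.

**Lemma 3.** *On $\mathcal E$, we have $c\eta\le\|z^{(t)}[S]\|\le5$ for $1\le t\le T$.*

*Proof.* If $w\in\mathbb R^S$ and $\mathcal F(w)\le\mathcal F(0)$, then $\|Xw\|\le2\|y\|\le4\sqrt n$, so $\|w\|\le5$. We argue by induction, assuming that all earlier iterates lie in this sublevel set.

Consider a step with nonempty memory, and let $p=(Hv)_S$. Put $\phi=\sqrt{b'/d}$ in case (a) and $\phi=\sqrt{b'/d}+\nu$ in case (b). Define

$$e=\phi+\delta\|\alpha\|+\delta\|u-\tilde w\|.$$

*Step 1: the dense inner products.* We claim that

$$\gamma h_i^Tq=\begin{cases}a_i^Tq+O(e)&\text{in case (a)},\\ -\alpha_i+O(e)&\text{in case (b)}.\end{cases} \tag{5}$$

Since $\|\psi_i\|\le2\sqrt{b'}$, Lemma 2 and (E2) give, for every $x\in\mathbb R^n$,

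$$\gamma h_i^TX^Tx=\psi_i^Tx+O\big(\sqrt{nb'/d}\,\|x\|\big).$$

Apply this to each term of

$$q=\nabla\mathcal F(\tilde w)+A_B(u-\tilde w)-\sum_l\alpha_lA_{B_l}a_l.$$

The three types of term have the form $X^Tx$, with $\|x\|$ at most $C/\sqrt n$, $C\|u-\tilde w\|/\sqrt b$ and $C|\alpha_l|/\sqrt{b'}$, respectively. Because $nb'\le d$, the remainders add up to $O(e)$. In case (a), $\psi_i=Xa_i$, so the main terms add up to $a_i^Tq$.

In case (b), the first main term is $\nu\,a_i^T\nabla f_{B_i}(\tilde w)=O(\nu)$. By (E1) and (E3), the second is

$$\frac1b\sum_{r\in B\cap B_i}(x_r^Ta_i)\,x_r^T(u-\tilde w)=O\big((\nu+\delta)\|u-\tilde w\|\big).$$

Likewise, each term with $l\ne i$ is $O((\nu+\delta)|\alpha_l|)$. The term with $l=i$ is $-\alpha_ia_i^Th_i=-\alpha_i+O(\delta|\alpha_i|)$. Since $\|\alpha\|$ and $\|u-\tilde w\|$ are bounded, Eq. (5) follows.

*Step 2: the two loops.* Let $D=[a_1,\dots,a_k]$, and let $N$ be the lower triangular part of $D^TD$, including its unit diagonal. Then $D^TD=N+N^T-I$ and $\|N\|,\|N^{-1}\|\le C$. Since $a_i^Th_l=a_i^Ta_l+O(\delta)$, the first system in Eq. (3) gives

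$$D^Tv=N^T\alpha+O(e),\qquad D^Tq=(I-N)\alpha+O(e).$$

By Eq. (5), the second system reads $(N+O(\delta))\beta=N\beta^\circ+O(e)$, where

$$\beta^\circ=\alpha\ \text{ in case (a)},\qquad \beta^\circ=2N^{-1}\alpha\ \text{ in case (b)}.$$

Thus $\beta=\beta^\circ+O(e)$. Using $\gamma\le C\phi^2$, we obtain

$$p=D\beta^\circ+O(e),\qquad v^Tp=\alpha^TN\beta^\circ+O(e\|\alpha\|+e^2).$$

In case (a), $2\alpha^TN\beta^\circ-\|D\beta^\circ\|^2=\|\alpha\|^2$. In case (b), $\alpha^TN\beta^\circ=2\|\alpha\|^2$ and

$$\|D\beta^\circ\|^2=4\alpha^T\beta^\circ-\|\beta^\circ\|^2\le4\|\alpha\|^2.$$

In both cases the bound on $\eta$ gives $2\alpha^TN\beta^\circ-\eta\|D\beta^\circ\|^2\ge\|\alpha\|^2$. Hence $2v^Tp-\eta\|p\|^2\ge\frac34\|\alpha\|^2-Ce^2$. Since $\delta$ is small and $\|p\|\le C(\|\alpha\|+e)$, it follows that

$$2v^Tp-\eta\|p\|^2\ge c\|p\|^2-C\big(\phi^2+\delta^2\|u-\tilde w\|^2\big). \tag{6}$$

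Eq. (6) also holds when the memory is empty, because then $p=v_S$.

*Step 3: summing the steps.* We have $v-\nabla\mathcal F(u)=(A_B-A)(u-\tilde w)$. Expanding the quadratic $\mathcal F$, and then using Eq. (6) and Young's inequality, gives

$$\begin{aligned}\mathcal F(u-\eta p)-\mathcal F(u)&\le-\tfrac\eta2\big(2v^Tp-\eta\|p\|^2\big)+C\eta\delta\|p\|\big(\|u-\tilde w\|+\|p\|\big)\\&\le-c\eta\|p\|^2+C\eta\big(\phi^2+\delta^2\|u-\tilde w\|^2\big).\end{aligned} \tag{7}$$

Sum Eq. (7) over an initial segment of an epoch. At each of its steps, $\|u-\tilde w\|^2\le\eta^2m\sum\|p\|^2$, where the sum runs over the segment. The terms containing $\delta^2$ therefore total at most $C\eta(\delta\eta m)^2\sum\|p\|^2$. Since $(\delta\eta m)^2\le1/C_0$, they are absorbed by half of the negative terms.

Tracing back through the snapshots joins $z^{(t)}[S]$ to $0$ by such segments, of total length at most $t$. By Assumption 2, these include the first step. Thus

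$$\mathcal F(z^{(t)}[S])\le\mathcal F(0)-c\eta\|\nabla_S\mathcal F(0)\|^2+C\eta\phi^2t.$$

The set $S$ carries the $s$ largest entries of $\nabla\mathcal F(0)=\nabla\mathcal F(w^*)-Aw^*$. Comparing it with $\operatorname{supp}(w^*)$ gives

$$\|\nabla_S\mathcal F(0)\|\ge(1-C\delta)\|w^*\|-C\delta\ge\tfrac12.$$

Assumption 3 gives $\phi^2T\le4c_0$. Hence $\mathcal F(z^{(t)}[S])\le\mathcal F(0)-c\eta$, which closes the induction. Finally, convexity gives $c\eta\le\|\nabla_S\mathcal F(0)\|\,\|z^{(t)}[S]\|\le3\|z^{(t)}[S]\|$. □

The next lemma is the central estimate. It uses only a symmetry of the iterates, so its bound does not deteriorate with time.

**Lemma 4.** *For each $\zeta\in(0,1)$ there is an event $\mathcal G$, depending only on $(X,y)$ and of probability at least $1-\zeta-C/d$, with the following property. For every set $J$ of size $s$, let $\Psi^J(X,y)\in\mathbb R^J$ be measurable and satisfy*

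$$\Psi^J(XQ,y)=Q^T\Psi^J(X,y) \tag{8}$$

*for all rotations $Q$ of two coordinates in $J$. Then, for $0<\epsilon<\kappa$,*

$$P\Big(\mathcal G,\ \min_{j\in S}|\Psi^S_j|\le\epsilon,\ \|\Psi^S\|_\infty\ge\kappa\Big)\le\frac{Cs^3\sqrt{n\log d}}{\zeta\sigma}\cdot\frac\epsilon\kappa.$$

*Proof.* We first show that small rotations usually preserve $S$. Let $\mathrm{gap}$ be the difference between the $s$-th and $(s+1)$-th largest values of $|g_j|$. Let $\tau_j$ be the $s$-th largest of $\{|g_l|:l\ne j\}$. Almost surely, $j\in S$ exactly when $|g_j|>\tau_j$. If $\mathrm{gap}\le x$, then $\tau_j<|g_j|\le\tau_j+x$ for some $j$.

Condition on $y$ and the other entries of $g$, and let $\varphi$ be the density of $g_j$. For $r\ge\tau_j$ we have $\varphi(r)\le\int_{\tau_j}^\infty|\varphi'|$, and similarly on the negative side. Hence

$$P(\tau_j<|g_j|\le\tau_j+x)\le x\,E\big[|Z_j|\mathbf 1\{j\in S\}\big],$$

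where $Z_j$ is the $j$-th partial derivative of the log density of $g$ given $y$. By Eq. (4), $Z_j$ is a centered Gaussian with variance $1+(w_j^*)^2/\sigma^2\le\sigma^{-2}$. Summing over $j$ gives

$$P(\mathrm{gap}\le x)\le xs\,E\max_j|Z_j|\le xs\sqrt{2\log(2d)}/\sigma.$$

Choose $x$ so that the right side equals $\zeta$, and set

$$\mathcal G=\{\mathrm{gap}>x,\ \|g\|_\infty\le2\sqrt n\},\qquad \theta_0=\frac{x}{4\sqrt n}.$$

Since $|g_j|\le\|X_j\|$, (E1) shows that $\mathcal G$ has the stated probability. On $\mathcal G$, rotate two columns indexed by $S$ through an angle of magnitude at most $\theta_0$, holding $y$ fixed. The two entries of $g$ move by less than $x$, and the others do not move. Thus $S$ is unchanged.

Now fix $J$ and distinct $j,l\in J$, and consider

$$\mathcal A=\mathcal G\cap\{S=J,\ |\Psi^J_j|\le\epsilon,\ |\Psi^J_l|\ge\kappa\}.$$

For $\omega=(X,y)$, write $\omega_\theta=(XQ_\theta,y)$, where $Q_\theta$ rotates coordinates $j,l$ through the angle $\theta$. The map $\omega\mapsto\omega_\theta$ preserves Lebesgue measure, and $\omega$ has density

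$$\varrho(\omega)\propto\exp\Big(-\tfrac12\|X\|_F^2-\tfrac1{2\sigma^2}\|y-Xw^*\|^2\Big).$$

By Eq. (8), $\Psi^J_j(\omega_\theta)$ is a sinusoid whose derivative is $\pm\Psi^J_l(\omega_\theta)$. A change of variables on its two monotone arcs gives

$$\big|\{\theta\in[0,2\pi):\omega_\theta\in\mathcal A\}\big|\le4\epsilon/\kappa. \tag{9}$$

Let $\Theta(\omega)$ be the set of angles $\theta$ for which $S(\omega_\theta)=J$. If $\omega_\theta\in\mathcal A$, then the arc of length $2\theta_0$ centered at $\theta$ lies in $\Theta(\omega)$. A function on an arc is at most its mean plus its total variation, so

$$\varrho(\omega_\theta)\le\int_{\Theta(\omega)}\Big(\frac{\varrho(\omega_r)}{2\theta_0}+|\partial_r\varrho(\omega_r)|\Big)\,dr. \tag{10}$$

Write $P(\mathcal A)=\frac1{2\pi}\int\!\int_0^{2\pi}\mathbf 1_{\mathcal A}(\omega_\theta)\varrho(\omega_\theta)\,d\theta\,d\omega$. Inserting Eqs. (9) and (10), and using the invariance of Lebesgue measure again, we get

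$$P(\mathcal A)\le\frac{4\epsilon}\kappa\,E\Big[\Big(\frac1{2\theta_0}+|V_{jl}|\Big)\mathbf 1\{S=J\}\Big],$$

where $V_{jl}=\partial_\theta\log\varrho(\omega_\theta)|_{\theta=0}$. Direct differentiation gives

$$|V_{jl}|=|w_j^*X_l^T\xi-w_l^*X_j^T\xi|/\sigma\le2\|X^T\xi\|_\infty/\sigma.$$

This bound does not depend on $J,j,l$, and its expectation is at most $2\sqrt{2n\log(2d)}/\sigma$. Also $1/(2\theta_0)=2s\sqrt{2n\log(2d)}/(\zeta\sigma)$. The events $\{S=J\}$ are disjoint, so summing over all $J,j,l$ costs only a factor $s^2$. □

The last lemma handles the steps taken before the first pair is stored.

**Lemma 5.** *On $\mathcal E$, each of the first $T$ steps of the restricted run on $S$ that has empty memory satisfies $\mathcal H(\bar w,s)=\bar w_S$.*

*Proof.* For the first step this is the definition of $S$, so assume $W>1$. Put $r=X^Ty/n$ and $\tau=\min_{j\in S}|r_j|$. By (E4) and (E5), $\tau\ge\frac12\sqrt{\log d/n}$.

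Lemma 3, (E1) and (E4) give $\|v_S\|\le C$, so $\|u\|,\|\tilde w\|\le C\eta W$ during these steps. Since $v=A_B(u-\tilde w)+A\tilde w-r$, (E1) and Assumption 2 give

$$\|v-(u-r)\|_\infty\le C\eta W\sqrt{s\log d/b}\le\tau/10.$$

For $j\notin S$, this implies $|\bar w_j|\le1.1\eta\tau$. For $j\in S$, it implies

$$\operatorname{sign}(r_j)\bar w_j\ge(1-\eta)\operatorname{sign}(r_j)u_j+0.9\eta\tau.$$

By induction, the left side is always at least $0.9\eta\tau$. From the second step on, $u$ is one of these iterates. As $\eta\le c_0\le\frac12$, we then have $|\bar w_j|\ge1.35\eta\tau$ for all $j\in S$. □

We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let*

$$\Lambda=\frac{T\,s^4\,b'\sqrt{n\log d}}{\sigma d}.$$

*With probability at least $1-C\sqrt\Lambda$,*

$$\operatorname{supp}(w^{(t)})=\operatorname{supp}(w^{(1)})\qquad\text{for all }1\le t\le T.$$

*Proof.* We may assume that $\Lambda$ is below a small constant. Fix the random choices of the algorithm and a set $J$. Let $Q$ rotate two coordinates in $J$. Replacing $X$ by $XQ$ replaces $A_B$ by $Q^TA_BQ$ and $X^Ty$ by $Q^TX^Ty$. Restriction to $J$ commutes with $Q$. By induction, every $d$-dimensional vector of the restricted run on $J$ is multiplied by $Q^T$. The scalars in Eqs. (2) and (3), and the decisions to store pairs, are unchanged. Hence $\Psi^J=z^{(t)}[J]$ satisfies Eq. (8).

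Set $\epsilon=C\eta b'/d$ and $\kappa=c\eta/\sqrt s$, with the constants of Lemmas 2 and 3. Then $\epsilon<\kappa$. On $\mathcal E$, Lemma 3 gives $\|z^{(t)}[S]\|_\infty\ge\kappa$. Apply Lemma 4 for each $t$, with the same event $\mathcal G$, and average over the algorithm's choices. We find that $\mathcal E$ holds together with

$$\min_{j\in S}\big|z^{(t)}[S]_j\big|>\epsilon\qquad(1\le t\le T), \tag{11}$$

except with probability at most $C/d+\zeta+C\Lambda/\zeta$. For $\zeta=\sqrt\Lambda$, this is at most $C\sqrt\Lambda$.

On this event, suppose the true and restricted runs agree before step $t$. They then compute the same $\bar w$, and $\bar w_S=z^{(t)}[S]$. If the memory is empty, Lemma 5 shows that they agree after the step. Otherwise Lemma 2 gives $|\bar w_j|\le\epsilon$ outside $S$, and Eq. (11) gives $|\bar w_j|>\epsilon$ on $S$. Thresholding again selects $S$. The runs therefore coincide up to time $T$, and Eq. (11) shows that their support is exactly $S$. □

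**Remark 1.** *Let $M$ and $m$ be bounded, and let $s$ and $1/\sigma$ be $d^{o(1)}$.*

- *In case (a), take $n=b'=\Theta(s\log d)$. Then $\Lambda=Td^{-1+o(1)}$, so the support is fixed for $d^{1-o(1)}$ steps with probability $1-o(1)$. For constant $s$ and $\sigma$, this time is exponential in $n$.*
- *In case (b), take $b,b'=\Theta(s\log d)$ and $n=\lfloor d^{2/5}\rfloor$. Then $\Lambda=Td^{-4/5+o(1)}$ and $(n/b')^2=d^{4/5-o(1)}$, so the support is fixed for $d^{4/5-o(1)}$ steps with probability $1-o(1)$.*

Theorem 1 holds for every signal in the model. It gives an estimation lower bound whenever the first step misses part of the signal.

**Corollary 1.** *Under the conditions of Theorem 1, let $\Delta^2$ be the sum of $(w_j^*)^2$ over the coordinates with $|w_j^*|\le\frac14\sqrt{\log d/n}$. With probability at least $1-C\sqrt\Lambda-4d^{-1/8}$,*

$$\min_{1\le t\le T}\|w^{(t)}-w^*\|^2\ge\Delta^2/2.$$

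*Proof.* Condition on $y$ with $\|y\|\le2\sqrt n$. By Eq. (4), for each such coordinate $g_j$ has mean at most $\frac12\sqrt{\log d}$ in magnitude and variance at most $1$. Hence $P(|g_j|\ge\sqrt{\log d}\mid y)\le2d^{-1/8}$. By Markov's inequality, the coordinates with $|g_j|\ge\sqrt{\log d}$ contribute at most half of $\Delta^2$, except with probability at most $4d^{-1/8}$. The others lie outside $S$ by (E5), and Theorem 1 keeps them at zero. □

**Remark 2.** *Take $s^*\ge2$ and $s^*\le s=O(s^*)$. Let $w^*$ have $s^*-1$ entries equal to $\frac14\sqrt{\log d/n}$, and one further entry that fixes its norm. For the times in Remark 1, the squared error stays $\Omega(s\log d/n)$. This exceeds the statistical rate $\sigma^2s\log d/n$ by a factor of order $\sigma^{-2}$. In the first regime of Remark 1, the error is a positive constant even as $\sigma\to0$. No analysis can therefore give Algorithm 1 the dimension-free guarantee of the first-order method.*

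## 4 Examples

We complement Theorem 1 with a problem on which the error never disappears, and a modified method that converges quickly.

### 4.1 A Permanent Error Floor

Suppose $\mathcal F$ is restricted $\lambda$-strongly convex at level $s+s^*$, and $w^*$ is $s^*$-sparse. Then every $s$-sparse point with $\|\nabla\mathcal F(w)\|\le G$ satisfies

$$\mathcal F(w)-\mathcal F(w^*)\le G\|w-w^*\|-\tfrac\lambda2\|w-w^*\|^2\le\frac{G^2}{2\lambda}.$$

The limit of Algorithm 1 can be within a factor of about $9$ of this trivial bound. We read $G$ as a bound along the run, since a global gradient bound is incompatible with restricted strong convexity. By scaling, it suffices to take $G=\sqrt2$.

**Theorem 2.** *Let $s\ge s^*\ge1$, $0<\epsilon<1$ and $G=\sqrt2$. For all large $d$, there are a quadratic $\mathcal F$ and an $s^*$-sparse $w^*$ with the following properties. The Hessian has spectrum in $[\frac12,2]$ and restricted eigenvalues of order $2s+s^*$ in $[1-\epsilon,1+\epsilon]$, and $\|\nabla\mathcal F(w^*)\|_\infty\le\epsilon$.*

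*Run Algorithm 1 with all $f_i=\mathcal F$, any $M\ge1$ and any $\eta\in(0,1]$. Suppose that some pair is eventually stored and that infinitely many epochs choose a snapshot index after their starting point. Then $\|\nabla\mathcal F\|\le G$ along the run, and the iterates converge to a point $w^\infty$ with*

$$\|w^\infty-w^*\|\ge G/3-\epsilon,\qquad \mathcal F(w^\infty)-\mathcal F(w^*)\ge G^2/18-\epsilon.$$

*Proof.* Choose a unit vector $a$ with exactly $s$ nonzero entries, independent of $d$, such that $w^*=\mathcal H(a,s^*)$ satisfies $\|a-w^*\|\le\epsilon/4$. Let $\chi$ equal $1/\sqrt{d-s}$ outside $\operatorname{supp}(a)$ and zero on it. Define

$$A=I+\frac{a\chi^T+\chi a^T}{\sqrt2}+\frac{\chi\chi^T}2,\qquad \mathcal F(w)=\tfrac12(w-a)^TA(w-a)+\chi^Tw.$$

The eigenvalues of $A$ are $\frac12$, $2$ and $1$. For large $d$, the bounds on the restricted eigenvalues and on $\nabla\mathcal F(w^*)=A(w^*-a)+\chi$ follow from $\|\chi\|_\infty\to0$.

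Put $h=Aa=a+\chi/\sqrt2$, so that $\nabla\mathcal F(xa)=(x-1)h+\chi$. While the iterates lie on the line through $a$, every stored pair is a multiple of $(a,h)$. Eqs. (2) and (3) then give

$$Hh=a,\qquad H\chi=\tfrac23\big(\chi-a/\sqrt2\big).$$

A step from $xa$ therefore has $a$-component $(1-\eta)x+\eta x_0$. Here $x_0=1$ if the memory is empty, and $x_0=x_\infty:=1+\sqrt2/3$ otherwise. For $x\in[0,x_\infty]$, this component lies in $[\eta,x_\infty]$, and the entries outside $\operatorname{supp}(a)$ have magnitude at most $4\eta/(3\sqrt{d-s})$. For large $d$, thresholding removes exactly those entries.

By induction, the run stays on the segment from $0$ to $x_\infty a$. Once a pair is stored, every step multiplies $x-x_\infty$ by $1-\eta$. Hence $w^\infty=x_\infty a$.

The squared gradient norm on the segment is $(x-1)^2+(1+(x-1)/\sqrt2)^2$. This is convex in $x$, less than $2$ at $0$, and equal to $2$ at $x_\infty$. Finally, $\|w^\infty-a\|=G/3$, $\mathcal F(w^\infty)=G^2/18$ and $\mathcal F(w^*)=\frac12\|w^*-a\|^2\le\epsilon$. □

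### 4.2 Truncated Curvature Pairs

Both failures come from the entries of $h$ outside the support of $a$. Removing them lets the usual hard thresholding argument [Blumensath and Davies, 2009] go through.

**Theorem 3.** *Suppose Assumption 1 holds, $\eta\in[\frac34,1]$, and each $a$ combines at most $2L$ iterates. Here the constants, including $C_0$, may also depend on $L$. Modify Algorithm 1 by replacing each $h$ with $h_{\operatorname{supp}(a)}$, or by always using $H=I$. With probability at least $1-C/d$, all snapshots within the first $d$ steps satisfy*

$$\|\tilde w-w^*\|\le(3/4)^k+C\sigma\sqrt{s\log d/n},$$

*where $k$ counts the completed epochs that chose a snapshot index after their starting point.*

*Proof.* The proof of Lemma 1 gives (E4), and (E1) at order $(2LM+4)s$, for the first $d$ steps. Each normalized truncated pair then satisfies $\|h-a\|\le C\delta$, so $\gamma=1+O(\delta)$. The matrix $H$ arises from $\gamma I$ by at most $M$ updates

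$$H\mapsto\Big(I-\frac{ah^T}{a^Th}\Big)H\Big(I-\frac{ha^T}{a^Th}\Big)+\frac{aa^T}{a^Th}.$$

For unit $a$, this expression equals $I$ at $(H,h)=(I,a)$ and is Lipschitz nearby with an absolute constant. Hence $H=I+O(\delta)$.

Let $J$ be the union of the supports of the stored $a_i$, of $u$, $\tilde w$ and $w^*$, and of the new iterate $u^+$. The matrix $H$ has no entries linking $J$ to its complement, so $(Hv)_J=Hv_J$. Both properties also hold for $H=I$. With $e=\|u-w^*\|$ and $\tilde e=\|\tilde w-w^*\|$, we have

$$v_J=u-w^*+\nabla_J\mathcal F(w^*)+O\big(\delta(e+\tilde e)\big).$$

Since $u^+$ is a best $s$-sparse approximation of $\bar w_J$,

$$\|u^+-w^*\|\le2\|\bar w_J-w^*\|\le\tfrac12e+\tfrac18(e+\tilde e)+\rho,\qquad \rho=C\sigma\sqrt{s\log d/n}.$$

Each epoch starts with $e=\tilde e$. By induction, every iterate it produces has error at most $\frac34\tilde e+3\rho$. Applying this across epochs, with $\|w^*\|\le1$, proves the claim. □

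For bounded $M$, $m$ and $L$, either modification reaches the statistical rate after $O(\log(n/\sigma))$ such epochs. The step size $\eta=\frac34$ is allowed in Theorem 3 and in both cases of Theorem 1. With $W=1$, the separation therefore holds for the same data and the same tuning.

## 5 Conclusion

We have shown that stochastic L-BFGS with hard thresholding can keep a wrong support for polynomially many steps on an i.i.d. Gaussian design, where the first-order method needs only logarithmically many. A floor of order $G^2$, as in the bound of Gao and Huang, is also unavoidable in the worst case. Truncating the curvature pairs removes the obstruction in the Gaussian model.

The Gaussian lower bound concerns the standard scaling, a zero start and the start-up condition of Assumption 2. It does not cover warm starts, line searches, or long initial phases of large gradient steps. Whether the exponent $4/5$ for small Hessian batches can be raised to $1$ remains open.
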